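# Protective Group Microbribery: Hardness with One Destructive Target and a Conditionally Optimal Parameterized Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In Group Identification, the mutual opinions of $n$ individuals determine which of them are socially qualified. In microbribery, an attacker flips single opinions so that everyone in a set $A^+$ and no one in a set $A^-$ is socially qualified. For the consensus-start-respecting and liberal-start-respecting rules, Junker proved this problem NP-complete even on protective instances, where all of $A^+$ is socially qualified from the start.

We strengthen this theorem for both rules. Let $k=|A^+|$, and let every flip cost one. On protective instances with $|A^-|=1$, the problem is NP-complete, W[2]-hard with respect to $k$, and W[1]-hard with respect to $k$ plus the budget. On arbitrary instances, we solve it in time $n^{k+O(1)}$ and approximate it within $3\sqrt k+1$ in time $4^{\sqrt k}n^{O(1)}$.

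The square root is conditionally optimal, again on protective instances with $|A^-|=1$. Under the Satisfiability Hypothesis, no algorithm with running time $2^{k^{O(1)}}n^{O(1)}$ achieves ratio $k^{1/2-\varepsilon}$. Under a strong planted clique hypothesis, no fixed-parameter algorithm achieves ratio $o(\sqrt k)$.

## 1 Introduction

Consider a club in which every member may admit further members. An attacker wants to expel some people while keeping others in the club. Withdrawing an endorsement can serve the first goal and harm the second. A new endorsement can repair the harm, but may readmit the unwanted people. Protective microbribery asks for the cheapest way to achieve both goals.

### 1.1 Related work

Microbribery in Group Identification was introduced by Boehmer et al. [4] and by Erdélyi and Yang [11]. For the two rules considered here, the problem is polynomial-time solvable when $A^+=\emptyset$. When $A^-=\emptyset$, it is NP-complete and W[2]-hard with respect to the budget $\ell$, but fixed-parameter tractable with respect to $|A^+|$ [4, Theorems 2–4].

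Junker [13, Theorem 1] proved NP-completeness on protective instances. In that reduction, both target sets and the budget grow with the input. The thesis suggests studying these quantities as parameters. It also asks whether prices affect parameterized complexity or approximability. We know of no later work that settles these questions for protective microbribery.

The closest graph problem is the connectivity-preserving minimum cut of Duan and Xu [10]. Its directed version is NP-hard with three terminals [9]. That problem allows only deletions, whereas our attacker can also reconnect any target at cost one.

### 1.2 Our contributions

The table summarizes our results for the unpriced problem under both rules. The algorithms do not require protective instances. All lower bounds hold on protective instances with $|A^-|=1$. The hypotheses are stated in Section 2.2.

| Task | Result | Assumption | Theorem |
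|---|---|---|---|
| Exact | NP-complete, W[2]-hard for $k$ | none | 1 |
| Exact | not in time $O(n^{k-1-\varepsilon})$ for fixed $k\ge4$ | Weak SETH | 1 |
| Exact | W[1]-hard for $k+\ell$ | none | 2 |
| Exact | time $n^{k+O(1)}$ | none | 3 |
| Ratio $3\sqrt k+1$ | time $4^{\sqrt k}n^{O(1)}$ | none | 4 |
| Ratio $k^{1/2-\varepsilon}$ | not in time $2^{k^{O(1)}}n^{O(1)}$ | SH | 5 |
| Ratio $o(\sqrt k)$ | not in time $F(k)n^{O(1)}$ for any $F$ | SPCH | 6 |

Thus a single destructive target destroys the fixed-parameter tractability shown in [4], unless FPT = W[2].

We also answer Junker's question about prices. For $|A^+|=|A^-|=1$, the unpriced problem is in P. The priced problem is NP-complete and has no polynomial-time constant-factor approximation unless P = NP (Corollary 1).

### 1.3 Organisation

Sections 2–4 contain the definitions. Section 5 proves the exact lower bounds, Section 6 gives the algorithms, and Section 7 proves the approximation lower bounds. Section 8 lists open questions.

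## 2 Basic definitions and notation

### 2.1 Graphs and cuts

We write $[m]=\{1,\dots,m\}$. For a vertex set $X$ of a directed graph $D$, let $\delta(X)$ be the number of arcs leaving $X$. This function is submodular:
$$\delta(X\cup Y)+\delta(X\cap Y)\le\delta(X)+\delta(Y).$$

Fix a set $A^-$ of forbidden vertices. A *$(v,c)$-region* is a set $Y\ni v$ such that $Y\cap A^-=\emptyset$, $\delta(Y)\le c$, and all of $Y$ is reachable from $v$ in $D[Y]$. We use the enumeration theorem for directed important cuts, a notion that goes back to Marx [16].

**Important cuts** [6, Chapter 8]. In time $4^cn^{O(1)}$, one can compute at most $4^c$ $(v,c)$-regions such that every $(v,c)$-region is contained in one of them.

### 2.2 Hard problems and hypotheses

*Set Cover* asks whether at most $h$ members of a family $\mathcal F$ cover $[m]$. It is NP-complete and W[2]-hard with respect to $h$ [6]. Its optimum is NP-hard to approximate within any constant [2].

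*Multicoloured Clique* asks whether a graph with $h$ vertex colours has a clique with one vertex of each colour. It is W[1]-hard with respect to $h$ [6].

Some of our results assume one of the following hypotheses.

- **Satisfiability Hypothesis (SH)** [21]. For no $\eta>0$ can 3-SAT with $M$ clauses be decided deterministically in time $2^{O(M^{1-\eta})}$.
- **Weak SETH** (see [14]). For no $\eta>0$ can satisfiability of CNF formulas $\Phi$ with $\nu$ variables and unbounded clause width be decided in time $2^{(1-\eta)\nu}|\Phi|^{O(1)}$.
- **Strongish Planted Clique Hypothesis (SPCH)** [15], which we use with a fixed exponent in place of $o(\log\nu)$. There are constants $\xi\in(0,1/2)$ and $\eta>0$ such that no algorithm with running time $O(\nu^{\eta\log\nu})$ distinguishes the following two distributions with error at most $1/3$: the random graph $G(\nu,1/2)$, and this graph with a clique planted on $\lceil\nu^\xi\rceil$ random vertices.

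We do not assume the Exponential Time Hypothesis; see [14] for its recent status.

We also use the following theorem [3, 7], in the form stated in [8, Theorem 6].

**Quasi-linear PCP theorem.** There are constants $\gamma,\Delta>0$ and a polynomial-time map from 3-CNF formulas with $M_0$ clauses to 3-CNF formulas with $M_0(\log M_0)^{O(1)}$ clauses, in which each variable occurs in at most $\Delta$ clauses. Satisfiable formulas stay satisfiable. If the input is unsatisfiable, every assignment violates at least a $\gamma$ fraction of the output clauses.

## 3 Social rules

A *profile* over a set $N$ of $n$ individuals is a map $\varphi:N\times N\to\{-1,1\}$. If $\varphi(a,b)=1$, we say that $a$ *qualifies* $b$ and draw an arc $a\to b$.

The *liberal-start-respecting rule* $f^{\mathrm{LSR}}$ starts from the individuals who qualify themselves. The *consensus-start-respecting rule* $f^{\mathrm{CSR}}$ starts from those whom everyone qualifies. Under either rule, the set $f(N,\varphi)$ of *socially qualified* individuals consists of everyone reachable from the starting set. Throughout, $f$ denotes either rule.

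The following is immediate from these definitions.

**Observation 1.** No arc leaves $f(N,\varphi)$. Each member of $f(N,\varphi)$ is reachable, within this set, from an individual with a loop. In particular, each member is qualified by some member.

## 4 Problem definitions

> **$f$-Group Microbribery ($f$-GMB)**
>
> **Given:** A profile $\varphi$ over $N$, disjoint nonempty sets $A^+,A^-\subseteq N$, and a budget $\ell$.
>
> **Question:** Can at most $\ell$ entries be flipped so that the new profile $\varphi'$ satisfies $A^+\subseteq f(N,\varphi')$ and $A^-\cap f(N,\varphi')=\emptyset$?

A bribery that meets the two target conditions is *successful*. Let $\mathrm{opt}$ be the least cost of a successful bribery, and let $k=|A^+|$. An algorithm has *ratio* $\alpha$ if it returns a successful bribery of cost at most $\alpha\cdot\mathrm{opt}$.

An instance is *protective* if $A^+\subseteq f(N,\varphi)$. In the *priced* version, each entry has its own positive integer cost. Only Corollary 1 concerns this version.

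## 5 Protective group microbribery is hard with one destructive target

Our constructions contain individuals $a_*$ and $d$, with $A^-=\{d\}$. Everyone, including $a_*$, qualifies $a_*$. All other arcs are listed explicitly, and none of them is a loop. Both rules therefore start from $\{a_*\}$.

A *bundle of width $w$* from $a$ to $b$ consists of $w$ new individuals, each of whom is qualified by $a$ and qualifies $b$. If $a$ is socially qualified after a bribery and $b$ is not, then at least $w$ arcs of the bundle were deleted.

**Theorem 1.** On protective instances with $|A^-|=1$, $f$-GMB is NP-complete and W[2]-hard with respect to $k$. Under Weak SETH, it cannot be solved on these instances in time $O(n^{k-1-\varepsilon})$ for any fixed $k\ge4$ and $\varepsilon>0$.

***Proof.*** Membership in NP is clear. Take a Set Cover instance $([m],\mathcal F,h)$ with $h\le|\mathcal F|$ in which every element lies in some set. Let $\sigma$ be the minimum size of a cover. Put
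$$k=h+1,\qquad \Lambda=k\sum_{F\in\mathcal F}|F|,\qquad \ell=\Lambda+h.$$

For each $F\in\mathcal F$, create an individual $a_F$ and the arc $a_F\to d$. For each $i\in[k]$, create a *chain* consisting of:

- individuals $x_{i,0},\dots,x_{i,m}$, with the arc $a_*\to x_{i,0}$;
- for each $F\in\mathcal F$ and $j\in F$, an individual $y_{i,j,F}$ who is qualified by $x_{i,j-1}$ and qualifies $x_{i,j}$, $a_F$ and $d$;
- for each $j<m$, a bundle of width $\ell+1$ from $x_{i,m}$ to $x_{i,j}$.

Let $A^+=\{x_{i,m}:i\in[k]\}$. The instance is protective, and $n=O(h^2m^2|\mathcal F|)$. Call the arcs $x_{i,j-1}\to y_{i,j,F}$ and $y_{i,j,F}\to d$ *basic arcs*. Call the arcs $y_{i,j,F}\to a_F$ and $a_F\to d$ *set arcs*.

*Fact 1.1: Some successful bribery consists of deleting $\Lambda$ basic arcs and $\sigma$ set arcs.* Fix a minimum cover. Let $X$ contain $a_*$, all $x_{i,j}$, all bundle members, and all $y_{i,j,F}$ and $a_F$ with $F$ in the cover. Delete the arcs leaving $X$. These are one basic arc for each $y_{i,j,F}$ and one set arc for each set in the cover. Every chain can still be traversed, and $d$ is no longer reachable.

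*Fact 1.2: Suppose that, for some chain, a successful bribery adds no arc ending in that chain. Then it deletes at least $\sigma$ set arcs.* Let $i$ be such a chain. It has no loops and can be entered only at $x_{i,0}$. By Observation 1, it contains a simple path of socially qualified individuals from $x_{i,0}$ to $x_{i,m}$. This path uses only original arcs. It uses no bundle, because the bundles start at its endpoint. Hence it visits some $y_{i,j,F_j}$ for every $j\in[m]$, and the sets $F_j$ form a cover. For each distinct $F_j$, a path $y_{i,j,F_j}\to a_{F_j}\to d$ must lose an arc.

We now show that $\sigma\le h$ if and only if $\mathrm{opt}\le\ell$.

($\Rightarrow$) This follows from Fact 1.1.

($\Leftarrow$) After a successful bribery of cost at most $\ell$, the bundles force all $x_{i,j}$ to be socially qualified. Each of the $\Lambda$ arc-disjoint paths $x_{i,j-1}\to y_{i,j,F}\to d$ therefore loses a basic arc. At most $h$ other entries change. So one of the $h+1$ chains receives no new arc, and Fact 1.2 gives $\sigma\le h$.

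For the running time bound, we use the splitting reduction of Pătraşcu and Williams [17]. Divide the $\nu$ variables of a CNF formula $\Phi$ evenly into $h=k-1$ parts. The elements are the clauses and one token per part. Each assignment to a part gives a set, which contains the part's token and the clauses that the assignment satisfies. A cover of size $h$ exists exactly when $\Phi$ is satisfiable.

Our instance then has $n=2^{\nu/h}|\Phi|^{O(1)}$ individuals, and its profile has $n^2$ entries. Since $h\ge3$, an $O(n^{h-\varepsilon})$ algorithm would refute Weak SETH. ∎

Prices can rule out insertions, and then one chain suffices. The resulting statement is close to the hardness results for cuts in [9, 10]. We record it for its contrast with Theorems 3 and 4.

**Corollary 1.** On protective instances with $|A^+|=|A^-|=1$, priced $f$-GMB is NP-complete. It has no polynomial-time constant-factor approximation on these instances unless P = NP.

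***Proof.*** Use one chain without bundles, so that $\Lambda=\sum_F|F|$. Basic arcs cost $1$, set arcs cost $\Lambda+1$, and all other entries cost $(\Lambda+1)(|\mathcal F|+1)$. Facts 1.1 and 1.2 remain valid and give
$$(\Lambda+1)\sigma\le\mathrm{opt}\le(\Lambda+1)\sigma+\Lambda.$$
Both claims follow from the hardness of Set Cover. ∎

The remaining lower bounds share one construction. A *grouped set system* consists of $p$ *groups*, each of which is a list of finite sets called *options*. A *selection* picks at most one option from each group. Its *size* is the cardinality of the union of the picked options. It is *full* if it omits no group, and *half-full* if it omits at most $p/2$ groups. Finding a smallest full selection is a form of Red-Blue Set Cover [5].

**Observation 2.** Given a grouped set system and positive integers $c,w$ in unary, one can construct in polynomial time a protective instance with $|A^-|=1$ and $k=pc$ such that:

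(a) If there is a full selection of size $u$, then $\mathrm{opt}\le1+p+wu$.

(b) If $\mathrm{opt}<k$, then there is a selection, of size $u$ and omitting $p'$ groups, with $cp'+wu\le\mathrm{opt}$.

(c) If $c=p$ and every half-full selection has size at least $U$, then $\mathrm{opt}\ge\min\{p^2/2,\,wU\}$.

***Proof.*** Create an individual $z$, one individual per element, one individual per option of each group, and $c$ targets per group. The targets form $A^+$. Add the following arcs and bundles:

- $a_*$ qualifies $z$, and $z$ qualifies all targets.
- A bundle of width $k$ leads from $z$ to $d$.
- Each option qualifies the targets of its group.
- A bundle of width $k$ leads from each option to each of its elements.
- A bundle of width $w$ leads from each element to $d$.

The instance is protective because of $z$.

For (a), delete $a_*\to z$ and let $a_*$ qualify the $p$ picked options. Then cut the $u$ bundles that lead from their elements to $d$.

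For (b), let $X$ be the socially qualified set after an optimal bribery. Since $\mathrm{opt}<k$, we have $z\notin X$, and every option in $X$ has all its elements in $X$. Pick one option in $X$ from each group that has one. Every element of their union forces $w$ deletions in its bundle to $d$. By Observation 1, every target of an omitted group needs a new incoming arc. All these changes are distinct.

For (c), suppose $\mathrm{opt}<p^2/2$. Then the selection in (b) is half-full, so $\mathrm{opt}\ge wU$. ∎

**Theorem 2.** On protective instances with $|A^-|=1$, $f$-GMB is W[1]-hard with respect to $k+\ell$.

***Proof.*** Given a Multicoloured Clique instance with $h\ge2$ colours, form one group for each of the $p=\binom h2$ colour pairs. Its options are the edges between the two colours, viewed as sets of two vertices. A full selection of size at most $h$ exists exactly when a multicoloured clique does.

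Apply Observation 2 with $w=p+2$ and $c=\ell+1$, where $\ell=1+p+wh$. By (a), a clique gives $\mathrm{opt}\le\ell$. Conversely, if $\mathrm{opt}\le\ell$, then the selection in (b) has $p'=0$ and $u\le h$. Both $k$ and $\ell$ depend only on $h$. ∎

## 6 Algorithms for few constructive targets

We treat both rules together through *rooted graphs* $(D,r)$, each with a base cost $\kappa_r$. Adding a root for $f^{\mathrm{LSR}}$ and guessing one for $f^{\mathrm{CSR}}$ follows [4].

- For $f^{\mathrm{LSR}}$, there is one rooted graph. Add a new vertex $r$ and replace every loop $a\to a$ by $r\to a$. Put $\kappa_r=0$.
- For $f^{\mathrm{CSR}}$, there is one rooted graph for each $r\in N\setminus A^-$. Discard all loops and all arcs into $r$. Let $\kappa_r$ be the number of individuals who do not qualify $r$ in $\varphi$.

A vertex set is *admissible* if it contains $A^+\cup\{r\}$ and avoids $A^-$. A *plan* is a pair $(X,R)$ such that $X$ is admissible, $R\subseteq X\setminus\{r\}$, and all of $A^+$ is reachable from $R\cup\{r\}$ in $D[X]$. Its *value* is $\delta(X)+|R|$.

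**Observation 3.** Every plan yields, in polynomial time, a successful bribery of cost at most $\kappa_r+\delta(X)+|R|$. The minimum of this expression over all rooted graphs and plans equals $\mathrm{opt}$.

***Proof.*** Given a plan, delete the arcs leaving $X$ and add $r\to a$ for each $a\in R$. For $f^{\mathrm{LSR}}$, arcs from $r$ stand for loops. For $f^{\mathrm{CSR}}$, also make everyone qualify $r$.

Under either rule, the socially qualified individuals are now exactly those reachable from $r$. For $f^{\mathrm{CSR}}$, this holds because $r$ is in the starting set and qualifies all its members. So the bribery is successful.

Conversely, take a successful bribery. For $f^{\mathrm{CSR}}$, choose $r$ in the new starting set, which is nonempty because $A^+\neq\emptyset$. This accounts for $\kappa_r$ added arcs into $r$.

Let $D'$ be the rooted graph of the new profile, and let $X$ be the set reachable from $r$ in $D'$. Let $R$ consist of the vertices of $X$ that are heads of arcs in $D'$ but not in $D$. Take a path from $r$ to a member of $A^+$ in $D'$. Its part after the last new arc lies in $D[X]$ and starts in $R\cup\{r\}$. Thus $(X,R)$ is a plan. The bribery deleted all $\delta(X)$ arcs leaving $X$, and it added at least $|R|$ arcs that do not end in $r$. ∎

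It therefore suffices to optimize or approximate the plan value in each rooted graph.

For a set $Z$ disjoint from $A^-$, consider the admissible supersets of $Z$ that minimize $\delta$. By submodularity, there is a unique largest one. We denote it by $\mathrm{cl}(Z)$; one maximum flow computation finds it. Put $X_0=\mathrm{cl}(\emptyset)$ and $\lambda=\delta(X_0)$. Every plan has value at least $\lambda$. The *trivial plan* $(X_0,A^+\setminus\{r\})$ has value at most $\lambda+k$.

The next proof adapts Razgon's method of counting cuts by their excess over the minimum [20].

**Theorem 3.** $f$-GMB can be solved in time $n^{k+O(1)}$.

***Proof.*** Fix a rooted graph in which the trivial plan is not optimal. Take an optimal plan $(X,R)$ with $|X|$ as large as possible. Then $\delta(X)+|R|\le\lambda+k-1$.

Let $Z\subseteq X$ and $C=\mathrm{cl}(Z)$. The set $X\cap C$ is an admissible superset of $Z$, so $\delta(X\cap C)\ge\delta(C)$. Submodularity gives $\delta(X\cup C)\le\delta(X)$. Since $(X\cup C,R)$ is a plan, the choice of $X$ implies $C\subseteq X$.

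Start with $Z=\emptyset$. While $\mathrm{cl}(Z)\ne X$, add a vertex of $X\setminus\mathrm{cl}(Z)$ to $Z$. Each step strictly increases $\delta(\mathrm{cl}(Z))$, because $\mathrm{cl}(Z)$ was the largest minimizer. This quantity starts at $\lambda$ and never exceeds $\delta(X)$. We therefore end with
$$X=\mathrm{cl}(Z),\qquad |Z|+|R|\le k-1.$$

The algorithm tries all pairs $Z,R\subseteq N\setminus A^-$ with $|Z|+|R|\le k-1$. There are at most $\sum_{j<k}\binom{2n}{j}\le e^2n^{k-1}$ of them. It keeps the best plan among the pairs $(\mathrm{cl}(Z),R)$ and the trivial plan. ∎

**Theorem 4.** $f$-GMB can be approximated with ratio $3\sqrt k+1$ in time $4^{\sqrt k}n^{O(1)}$.

***Proof.*** Fix a rooted graph and put $T=\lfloor\sqrt k\rfloor$. We return the best of the following candidates:

1. the trivial plan;
2. the set reachable from $r$, together with $R=\emptyset$, if this is a plan;
3. one greedy plan for each $c\in\{0,\dots,T\}$.

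To build the greedy plan, compute the $(v,c)$-regions of Section 2.1 for every $v\notin A^-$. In each of $T$ rounds, choose a computed region that contains the most uncovered members of $A^+$. Let $X$ be the union of $X_0$ and the chosen regions. Let $R$ contain the vertices $v$ of these regions and all uncovered members of $A^+$, omitting $r$. This is a plan, and the running time is as claimed.

Let $(X^*,R^*)$ be an optimal plan, of value $V$. If $V=0$, the second candidate is optimal. If $\delta(X^*)>\sqrt k$, the trivial plan has value at most $\lambda+k\le(1+\sqrt k)V$.

Otherwise $V\ge1$, and the algorithm tries $c=\delta(X^*)$. For $v\in R^*\cup\{r\}$, consider the set reachable from $v$ in $D[X^*]$. Every arc leaving this set also leaves $X^*$, so it is a $(v,c)$-region. Hence at most $t=|R^*|+1$ computed regions suffice to cover $A^+$.

Each round thus covers at least a $1/t$ fraction of the uncovered targets. Using $e^{-x}\le1/(ex)$ and $T\ge\sqrt k/2$, the number left at the end is at most
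$$ke^{-T/t}\le\frac{kt}{eT}\le t\sqrt k.$$
Since $\delta$ is subadditive, the greedy plan has value at most
$$\lambda+T(c+1)+t\sqrt k\le V+\sqrt k\,(V+2)\le(3\sqrt k+1)V.\qquad∎$$

## 7 The square root is conditionally optimal

Both reductions in this section use a standard sampling property of hyperplanes. Let $q$ be a prime power and let $b\ge2$. For $i\in\mathbb F_q^{b-1}$, put
$$B_i=\{x\in\mathbb F_q^b: x_b=i_1x_1+\dots+i_{b-1}x_{b-1}\}.$$

**Observation 4.** Let $S\subseteq\mathbb F_q^b$ have density $\pi=|S|/q^b$, and let $\theta>0$. At most $q\pi/\theta^2$ indices $i$ satisfy
$$\left|\frac{|B_i\cap S|}{|B_i|}-\pi\right|\ge\theta.$$

***Proof.*** Use the inner product of the uniform distribution on $\mathbb F_q^b$. Two distinct hyperplanes $B_i$ meet in $q^{b-2}$ points. The functions $\chi_i=\mathbf 1_{B_i}-1/q$ are therefore orthogonal, and $\|\chi_i\|^2\le1/q$. Each index in the statement has $|\langle\mathbf 1_S,\chi_i\rangle|\ge\theta/q$. The claim follows from Bessel's inequality, $\sum_i\langle\mathbf 1_S,\chi_i\rangle^2/\|\chi_i\|^2\le\pi$. ∎

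### 7.1 The exponent

As in Dinur and Manurangsi [8], we work with assignments to subsets of the clauses. Facts 5.1–5.3 below adapt their agreement argument, which builds on Raz and Safra [19].

We then take a direct product, a tool also used for list assignments in [12]. Our analysis uses the conditioning idea of correlation rounding [1, 18]. Here, every sample lowers the conditional entropy of the next sample by a fixed amount. The total entropy is therefore at least quadratic in the number of samples, which forces a large union.

**Theorem 5.** Assume SH, and let $\varepsilon>0$. No algorithm with running time $2^{k^{O(1)}}n^{O(1)}$ approximates $f$-GMB with ratio $k^{1/2-\varepsilon}$, even on protective instances with $|A^-|=1$.

***Proof.*** Suppose that such an algorithm runs in time $O(2^{k^C}n^C)$ for an integer $C\ge1$. Fix the integer constants
$$g>\max\{13,\,7/\varepsilon\},\qquad \tau=4g^4+1,\qquad s=g\tau,\qquad b=4gsC.$$

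Apply the PCP theorem to a 3-CNF formula with $M_0$ clauses. Let $q$ be the least power of two such that $M=q^b$ is at least the number of output clauses. Repeat each clause between $1$ and $2^b$ times to obtain a formula $\Phi$ with exactly $M$ clauses. This changes $\gamma$ and $\Delta$ only by constant factors, and we keep their names. We may assume that $q$ exceeds any required constant, since otherwise $\Phi$ has constant size.

Identify the clauses with $\mathbb F_q^b$. Fix $m=q^g$ of the hyperplanes above and rename them $B_1,\dots,B_m$.

An *item* with *index* $i$ is a pair $(i,\sigma)$, where $\sigma$ assigns the variables of the clauses in $B_i$ and satisfies these clauses. The *distance* between two items is the number of variables to which they assign opposite values. It is at most $3M/q$. Two items are *compatible* if their distance is $0$, and *far* if it is at least $M/q^3$.

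Form a grouped set system with one group for each $J\in[m]^s$, so that $p=q^{gs}$. For every tuple $(y_1,\dots,y_s)$ of pairwise compatible items with indices $J_1,\dots,J_s$, group $J$ has the option
$$\{y_1,\dots,y_s\}^\tau.$$
The elements of the system are thus $\tau$-tuples of items.

If $\Phi$ is satisfiable, restricting a satisfying assignment gives one item per index. This yields a full selection of size at most $m^\tau=p^{1/g}$. For the next four facts, assume instead that every assignment violates at least $\gamma M$ clauses.

*Fact 5.1: Let $\mu$ be a probability distribution on items in which every index has mass at most $q^{-2}$. Two independent samples from $\mu$ are far with probability at least $1/(3q^2)$.*

For each variable $v$, let $\psi(v)$ be the value that a sample assigns to $v$ more often, breaking ties arbitrarily. Let $\beta(v)$ be the probability that a sample assigns the other value. The expected distance between two samples is at least $\sum_v\beta(v)^2$.

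Let $S$ be the set of clauses violated by $\psi$. Apply Observation 4 with $\theta=\pi/2$. All but $4q/\gamma$ indices satisfy $|B_i\cap S|\ge\gamma M/(2q)$, and the exceptions have total mass at most $1/2$.

An item with index $i$ differs from $\psi$ on some variable of every clause in $B_i\cap S$. Taking expectations gives $\Delta\sum_v\beta(v)\ge\gamma M/(4q)$. There are at most $3M$ variables, so the Cauchy–Schwarz inequality gives
$$\sum_v\beta(v)^2\ge\frac{\gamma^2M}{48\Delta^2q^2}\ge\frac{2M}{q^3}.$$
On the other hand, the expected distance is at most $M/q^3+(3M/q)\Pr[\text{far}]$. The fact follows.

*Fact 5.2: If $y$ and $y'$ are far, the items compatible with both have at most $3q^4$ distinct indices.*

Let $S$ be the set of clauses that contain a variable on which $y$ and $y'$ disagree. Its density is at least $1/(3q^3)$. An item compatible with both assigns none of these variables, so its hyperplane misses $S$. Now apply Observation 4 with $\theta=\pi$.

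*Fact 5.3: Let $\omega$ be a measure on items with total mass at most $1$, in which every index has mass at most $q^{-10}$. The compatible pairs have $\omega^2$-mass at most $2/q$.*

Consider the triples $(x,y,y')$ in which $y$ and $y'$ are far and both are compatible with $x$. By Fact 5.2, they have $\omega^3$-mass at most $3q^{-6}$.

Call $x$ *popular* if the items compatible with it have mass at least $1/q$. Fact 5.1 applies to the normalized restriction of $\omega$ to these items. So the far pairs among them have $\omega^2$-mass at least $1/(3q^4)$.

It follows that the popular items have total mass at most $9/q^2\le1/q$. The compatible pairs whose first item is not popular have mass at most $1/q$. Adding the two bounds proves the fact.

*Fact 5.4: Every half-full selection has size greater than $p^{1-13/g}$.*

Suppose not. Choose $J$ uniformly among the groups that are not omitted, and let $(y_1,\dots,y_s)$ be the tuple that defines its picked option. Independently, choose $r_1,\dots,r_\tau$ uniformly and independently from $[s]$. Put $Y_t=y_{r_t}$, and let $I_t=J_{r_t}$ be its index.

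We write $H$ for Shannon entropy with natural logarithms, and $Y_{<t}=(Y_1,\dots,Y_{t-1})$. The tuple $(Y_1,\dots,Y_\tau)$ always lies in the union of the selection. Therefore
$$H(Y_1,\dots,Y_\tau)\le(g-13)s\ln q.\tag{1}$$

Fix $t<\tau$. Since $H(J)\ge gs\ln q-\ln2$, inequality (1) gives $H(J\mid Y_{<t})\ge12s\ln q$. As $r_t$ is independent of $(J,Y_{<t})$, we obtain
$$H(I_t\mid Y_{<t})\ge H(I_t\mid Y_{<t},r_t)=\frac1s\sum_{j=1}^sH(J_j\mid Y_{<t})\ge12\ln q.\tag{2}$$

Condition on a value of $Y_{<t}$, and let $\mu$ be the conditional distribution of $Y_t$. Call an index *light* if its mass under $\mu$ is at most $q^{-10}$. Let $\alpha$ be the total mass of the light indices. Fewer than $q^{10}$ indices are not light. So the entropy of the index under $\mu$ is at most
$$\ln2+10\ln q+\alpha g\ln q\le(11+g\alpha)\ln q.$$
Averaging over $Y_{<t}$ and using (2) gives $\mathbb E[\alpha]\ge1/g$.

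Under the same conditioning, let $P$ be the joint distribution of $(Y_t,Y_{t+1})$. Both of its marginals are $\mu$. Let $E$ be the event that two items are compatible and both have light indices.

The items $Y_t$ and $Y_{t+1}$ are always compatible. Once $J$ is also given, they are independent and identically distributed. Jensen's inequality therefore gives $P(E)\ge\alpha^2$. Fact 5.3, applied to the light part of $\mu$, gives $\mu^2(E)\le2/q$. By the data processing inequality for the indicator of $E$,
$$D_{\mathrm{KL}}(P\,\|\,\mu^2)\ge\alpha^2\ln(q/2)-\ln2.$$

Put $H_t=H(Y_t\mid Y_{<t})$. By symmetry, $H_t=H(Y_{t+1}\mid Y_{<t})$. Hence $H_t-H_{t+1}$ is the mutual information of $Y_t$ and $Y_{t+1}$ given $Y_{<t}$, which is the average of the divergence above. For large $q$, this yields
$$H_t-H_{t+1}\ge\frac{\ln(q/2)}{g^2}-\ln2\ge\frac{\ln q}{2g^2}.$$
This holds for all $t<\tau$, and $H_\tau\ge0$. Consequently,
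$$H(Y_1,\dots,Y_\tau)=\sum_{t=1}^\tau H_t\ge\frac{\tau(\tau-1)}{4g^2}\ln q=gs\ln q.$$
This contradicts (1) and proves Fact 5.4.

Now apply Observation 2 with $c=w=p$, so that $k=p^2$.

- If $\Phi$ is satisfiable, then $\mathrm{opt}\le3p^{1+1/g}$.
- Otherwise, $\mathrm{opt}\ge\min\{p^2/2,\,p^{2-13/g}\}=p^{2-13/g}$.

The quotient of these bounds is $p^{1-14/g}/3$. For large $q$, it exceeds $p^{1-2\varepsilon}=k^{1/2-\varepsilon}$. The assumed algorithm thus decides whether the input formula is satisfiable.

Each group has at most $2^{3sM/q}$ options. The instance is therefore built in time $2^{O(M^{1-1/b})}$, which also bounds $n$. Moreover, $k^C=q^{2gsC}=M^{1/2}$. Since $M\le M_0(\log M_0)^{O(1)}$, the total running time is $2^{O(M_0^{1-1/(2b)})}$. This contradicts SH. ∎

### 7.2 The order of growth

Manurangsi, Rubinstein and Schramm [15] introduced SPCH to obtain tight parameterized inapproximability results. For our problem, it removes the $\varepsilon$ and allows any dependence of the running time on $k$.

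**Theorem 6.** Assume SPCH, and let $F$ be any function. No algorithm with running time $F(k)n^{O(1)}$ approximates $f$-GMB with ratio $o(\sqrt k)$, even on protective instances with $|A^-|=1$.

***Proof.*** Fix a prime $q$ and an integer $b\ge3$. Put $p=q^{b-1}$ and $P=q^b$. Given a graph $G$ on $\nu$ vertices, divide its vertices evenly into $P$ parts indexed by $\mathbb F_q^b$. Let $t=\lceil40\log_2\nu/P\rceil$.

Create one group for each of the $p$ hyperplanes $B_i$. Every clique of $G$ that consists of $t$ vertices from each part in $B_i$ gives an option of this group. The elements of the option are the $p$ vertex sets of size $t$ in which the clique meets these parts.

*Fact 6.1: In the planted case, a full selection of size at most $P$ exists with probability $1-o(1)$.*

With this probability, the planted clique has at least $t$ vertices in every part. Fix $t$ of them in each part and use these sets for all groups.

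*Fact 6.2: For $G(\nu,1/2)$, every half-full selection has size at least $p^2/(16q)$ with probability $1-o(1)$.*

Suppose that a selection from $p_0\ge p/2$ groups has size $u<p^2/(16q)$. Its incidence graph between groups and elements has $p_0p$ edges. Repeatedly remove elements of degree at most $4q$ and groups of degree less than $p/2$. This removes at most $4qu+p_0p/2<p_0p$ edges, so some groups and elements remain.

For each remaining group, the vertices in its remaining elements form a clique. Let $G'$ be the union of these cliques.

Fix a remaining element. Let $S\subseteq\mathbb F_q^b$ be the set of parts met by the cliques of the remaining groups incident with this element. More than $4q$ hyperplanes have at least half of their points in $S$. By Observation 4 with $\theta=1/4$, this is impossible if $S$ has density at most $1/4$. Hence every vertex of $G'$ has degree at least
$$t(P/4-1)\ge tP/8\ge5\log_2\nu.$$

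Among the $\nu$ vertices, there are at most $(2^p\nu)^v$ ways to choose a graph with $v$ vertices that is a union of at most $p$ cliques. Each such graph with the above minimum degree is a subgraph of $G$ with probability at most $\nu^{-5v/2}$. So $G'$ exists with probability at most $\sum_{v\ge1}(2^p\nu^{-3/2})^v=o(1)$. This proves Fact 6.2.

Apply Observation 2 with $c=p$ and $w=1$, so that $k=p^2$. With probability $1-o(1)$, we have $\mathrm{opt}\le1+p+P\le2qp$ in the planted case and $\mathrm{opt}\ge p^2/(16q)$ in the other case. Any ratio below $\sqrt k/(32q^2)$ distinguishes the two cases. For every fixed $q$, a ratio of $o(\sqrt k)$ is below this threshold once $b$ is a sufficiently large constant.

The options can be listed in time $\nu^{tp+O(1)}=\nu^{(40/q)\log_2\nu+O(1)}$, and $F(k)$ is a constant. For large $\nu$, the distinguisher therefore runs in time $\nu^{(C/q)\log\nu}$, where $C$ does not depend on $q$. Choosing $q$ large contradicts SPCH. ∎

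## 8 Conclusion

For both rules, protective microbribery is hard as soon as one individual has to be excluded. For the unpriced problem, the best exponent of an exact algorithm is $k\pm O(1)$ under Weak SETH. Under SH, the best approximation exponent in time $2^{k^{O(1)}}n^{O(1)}$ is $1/2$. Under SPCH, the best fixed-parameter approximation ratio is $\Theta(\sqrt k)$.

### 8.1 Future work

The algorithm of Theorem 4 runs in polynomial time when $k=O(\log^2n)$. We do not know whether ratio $O(\sqrt k)$ is achievable in polynomial time for all $k$. We also leave open whether the approximation lower bounds follow from FPT $\ne$ W[1] alone.
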